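# Regime-Switching Bandits under Risk Criteria: Competing with the Hindsight Optimum

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for piecewise stationary bandits under risk criteria usually compare the learner with an oracle that plays the best arm of each regime. For CVaR, this oracle can be far from optimal. We study regret against the best sequence of arms in hindsight, for any criterion that is Lipschitz in the Wasserstein distance. There are $K$ arms, whose rewards have a bounded moment of order $1+\epsilon$. The hidden regimes follow a mixing process with mixing time $\tau$ and about $M$ changes in $T$ rounds. For $M\tau\ge T$ we prove the following.

(i) A policy that knows neither $M$ nor $\tau$ has normalized regret $O\big((\tau/T)^{1/3}+(MK\log(KT)/T)^{\epsilon/(1+\epsilon)}\big)$.

(ii) If $T/\tau$ is large and $MK\le T$, the first term is unavoidable for every criterion that is not quasi-concave. The second is unavoidable, up to the logarithm, for every risk-averse criterion.

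(iii) In this range, the bounds determine up to the logarithm the minimax regret for CVaR and for every spectral criterion with a bounded, non-constant spectrum.

## 1 INTRODUCTION

In a bandit problem under a risk criterion, a policy is judged by a functional $U$ of the distribution of all the rewards it collects (Cassel et al., 2018). Bhatt et al. (2023) extended this model to heavy-tailed rewards whose distributions change between regimes. Their oracle plays the arm with the largest value of $U$ in each regime. To conclude that this oracle is optimal they assume *relational invariance*, a form of the independence axiom of expected utility. They name the strength of their assumptions on $U$, and the need to know the number of regimes, as limitations.

Without relational invariance, the right arm in one regime depends on what happens in all the others, including future ones. Detecting changes and restarting is then not enough.

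**Motivating Example:** A hospital spends half of its time in a quiet regime, where every action pays $1$. In the busy regime, a safe action pays $0$, and a risky action pays $1$ with probability $0.7$ and $-1$ otherwise. Let $U$ be the mean of the worst half of the rewards. Within the busy regime the safe action scores $0$ and the risky one scores $-0.2$. Over the whole horizon the safe action yields $0$ and the risky one yields $0.4$. The regime-wise oracle therefore loses a constant, however long the horizon.

We ask how well a learner can compete with the actual optimum when regimes switch at random. This includes Markov switching, which Bhatt et al. (2023, Section 2.2) discuss under relational invariance.

### 1.1 MAIN CONTRIBUTIONS

Write $\gamma=\epsilon/(1+\epsilon)$. All results assume a mixing regime process and a Wasserstein-Lipschitz criterion.

1. We give a policy with regret $\widetilde O((\tau/T)^{1/3}+(MK/T)^\gamma)$ against the hindsight optimum when $M\tau\ge T$ (Theorem 1). It needs no relational invariance, quasi-convexity or detectability. It does not know $M$ or $\tau$, and no regime has to occur twice.

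2. We prove lower bounds for individual criteria (Theorems 2 and 3). For CVaR they match the upper bound up to a logarithm when $M\tau\ge T$, $MK\le T$ and $T/\tau$ is large. With $\tau=T/M$, the rate is
$$M^{-1/3}+(MK/T)^{\gamma}.$$
The first term does not arise for the mean, and it does not shrink as the regimes get longer. Up to a point, faster switching makes the problem easier.

3. Two rules remove the need to know $M$ and $\tau$. The learner changes its target distribution only when the estimated gain exceeds the fraction of the horizon already spent. Its accumulated shortfall from the target sets both the utility it maximizes and its learning rate.

### 1.2 LITERATURE

Bhatt et al. (2023) and Alami et al. (2023) use regime-wise benchmarks. Zhou et al. (2021) study a finite hidden Markov chain with the mean as criterion. Auer et al. (2019) adapt to an unknown number of changes for the mean of bounded rewards. Even-Dar et al. (2006) show that vanishing regret is impossible for the Sharpe ratio and mean-variance on adversarial sequences. Agrawal and Devanur (2014, 2015) optimize concave functions of average outcomes, with stationary arms or with observed options. CVaR is convex in the reward distribution, so those results do not cover it.

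The exponent $1/3$ is known for stationary mean-variance bandits, where mixing two nearly tied arms is costly (Sani et al., 2012; Vakili and Zhao, 2016). Theorem 2 uses the same mechanism. Here the uncertainty concerns the frequencies of the regimes, and it remains when all reward distributions are known.

We use several known tools:

- The steering rule is a potential-based form of Blackwell (1956) approachability (Hart and Mas-Colell, 2001). Dependence is handled through the slow movement of the iterates, as in Duchi et al. (2012).
- The tracking routine modifies fixed share and Exp3.S (Herbster and Warmuth, 1998; Auer et al., 2002).
- Truncation follows Bubeck et al. (2013). Thresholds that depend on the sampling probability appear in Huang et al. (2022), and bonuses that offset their bias appear in Zhao et al. (2025).

## 2 PROBLEM FORMULATION

### 2.1 BANDIT MODEL

There are $K\ge2$ arms and $T$ rounds. Put $\Lambda=\log(eKT)$. The letter $C$ denotes constants that depend only on $\epsilon$.

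#### 2.1.1 HEAVY-TAILED REWARDS

Fix $\epsilon\in(0,1]$ and put $p=1+\epsilon$. Let $\mathcal D$ be the set of distributions on $\mathbb R$ with $\int|x|^p\,dF\le1$. Let $\mathcal G$ be the set of 1-Lipschitz functions with $g(0)=0$, and write $\langle g,F\rangle=\int g\,dF$. The Wasserstein distance is
$$W(F,G)=\sup_{g\in\mathcal G}\langle g,F-G\rangle .$$
The set $\mathcal D$ is convex and $W$-compact, with diameter at most 2.

#### 2.1.2 REGIME SWITCHING

A regime is a vector $s=(F_1^s,\dots,F_K^s)\in\mathcal D^K$. A random sequence of regimes $S_1,\dots,S_T$ is drawn before play and is hidden. In round $t$ the learner picks an arm $\pi_t$ and observes only a fresh reward $X_t\sim F^{S_t}_{\pi_t}$.

**Assumption 1 (Mixing).** *There are numbers $M\ge0$, $\tau\ge1$ and a distribution $\Pi$ on $\mathcal D^K$ such that, for all $t$ and $u$, conditionally on $S_1,\dots,S_t$:*

*(i) the expected number of changes in $S_t,\dots,S_{t+u}$ is at most $1+Mu/T$;*

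*(ii) the law of $S_{t+u}$ is within $2^{-\lfloor u/\tau\rfloor}$ of $\Pi$ in total variation.*

This covers hidden Markov chains on any state space with mixing time $\tau$ and switching probability at most $M/T$. It also covers $M$ i.i.d. regimes of equal length, with $\tau=T/M$. The condition $M\tau\ge T$, used below, says that the model allows at least one change per mixing time.

#### 2.1.3 RISK CRITERION

**Assumption 2 (Regularity).** *The criterion $U:\mathcal D\to\mathbb R$ satisfies $|U(F)-U(G)|\le L\,W(F,G)$.*

Larger values of $U$ are better. The learner knows $U,L,K,T$ and $\epsilon$.

### 2.2 OBJECTIVE VIA REGRET

For an arm sequence $a\in[K]^T$, let $\mathcal F^a=\frac1T\sum_tF^{S_t}_{a_t}$. The normalized regret is
$$\mathcal R_\pi(T)=\mathbb E\Big[\max_{a\in[K]^T}U(\mathcal F^a)-U(\mathcal F^\pi)\Big].$$
The maximum is taken with knowledge of all regimes, so it dominates every policy, including the regime-wise oracle. The quantity inside the expectation lies in $[0,2L]$.

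Define
$$v(s,g)=\max_k\langle g,F^s_k\rangle,\qquad V(g)=\int v(s,g)\,\Pi(ds).$$
Let $\mathcal P$ be the closure of the set of long-run distributions $\int\sum_ko(k|s)F_k^s\,\Pi(ds)$, over all randomized rules $o$. This set is convex and compact, and its support function is $V$. By the Hahn–Banach theorem,
$$D(G):=\min_{F\in\mathcal P}W(G,F)=\sup_{g\in\mathcal G}\{\langle g,G\rangle-V(g)\}.\tag{1}$$
Put $U^*=\max_{\mathcal P}U$.

### 2.3 EXAMPLES OF RISK FUNCTIONS

We call $U$ *risk-averse* if $U(\delta_0)=0$ and $U(F)\le\int x\,dF$. It is *quasi-concave* if $U((1-x)F+xG)\ge\min\{U(F),U(G)\}$ for all $F,G$ and $x\in[0,1]$.

1. **Spectral criteria.** Let $U(F)=\int_0^1F^{-1}(u)\phi(u)\,du$, where $\phi$ is a bounded non-increasing density. Then $U$ is risk-averse and $L=\|\phi\|_\infty$. CVaR at level $\alpha$ has $\phi=\alpha^{-1}\mathbf 1_{[0,\alpha]}$. Unless $\phi$ is constant, $U$ is not quasi-concave (Section 8.3).

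2. **Mean-variance.** This criterion is Lipschitz on the distributions supported in $[-1,1]$, and so has a Lipschitz extension to $\mathcal D$. Theorem 1 therefore applies to it for rewards in $[-1,1]$.

## 3 ESTIMATION AND TRACKING UNDER HEAVY TAILS

Let $J\ge0$ be the largest integer such that $\theta_0=4^{-J}$ satisfies $\theta_0^{3+1/\gamma}\ge3K\Lambda/T$. If there is no such integer, Theorem 1 holds for any policy. Put $\theta_j=4^j\theta_0$.

Time is divided into stages $j=0,\dots,J$. Stage $j$ has $n_j=\theta_j\theta_0^{-3}$ blocks. Each block has $B=\lfloor T/n\rfloor$ rounds, where $n=\sum_jn_j$. Leftover rounds are played arbitrarily. With $\lambda_j=n_j/n$, these choices give
$$\theta_0^{-3}\le n\le\tfrac43\theta_0^{-3},\quad B\ge\frac T{2n}\ge K\Lambda\theta_0^{-1/\gamma},\quad \lambda_j\le\theta_j,\quad\theta_0\le C\Big(\frac{K\Lambda}T\Big)^{\frac\gamma{1+3\gamma}}.\tag{2}$$
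The analysis uses the quantity
$$\kappa=\max\{\theta_0,(MK\Lambda/T)^\gamma\},$$
which the learner does not know.

Let $v_i(g)$ be the average of $v(S_t,g)$ over block $i$, and let $\mathcal E_i$ be the empirical distribution of that block's rewards. Let $\mathcal H_i$ denote all regimes, actions and rewards before block $i$. Write $[x]_b$ for $x$ clipped to $[-b,b]$.

### 3.1 SURVEY BLOCKS

Every $8^j$-th block of stage $j$ is a *survey block*, so stage $j$ has $N_j=2^{-j}\theta_0^{-2}$ of them.

**Algorithm 1: Survey of block $i$**

1. Pull arms independently and uniformly at random.
2. For each $a\in[K]^B$ with $m(a)\le B/(K\Lambda)$ constant pieces, put $b(a)=\big(B/(K\Lambda m(a))\big)^{1/p}$.
3. Return the function
$$\hat v_i(g)=\Big[\max_a\Big\{\frac KB\sum_t\mathbf 1\{\pi_t=a_t\}\,g([X_t]_{b(a)})-8\,b(a)^{-\epsilon}\Big\}\Big]_1 .$$

Let $\hat V_j$ be the average of $\hat v_i$ over the survey blocks of stage $j$, and let $e_j=\sup_{g\in\mathcal G}|\hat V_j(g)-V(g)|$. Recall that $\|Z\|_{\psi_2}=\inf\{c:\mathbb Ee^{Z^2/c^2}\le2\}$.

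**Proposition 1 (Survey Error).** *Under Assumption 1,*
$$\|e_j\|_{\psi_2}\le\sigma_j:=C\Big(\kappa+2^{j/2}\theta_0+\sqrt{\tau/(\theta_jT)}\Big).$$

### 3.2 TRACKING BLOCKS

**Algorithm 2: Track$(g,\vartheta)$**

Put $\eta=\vartheta^{1/\epsilon}/K$ and start with $q$ uniform on $[K]$. In each round of the block:

1. Draw $\pi_t\sim q$ and observe $X_t$.
2. For each arm $k$, put $\beta_k=\min\{1,(\eta/q_k)^\epsilon\}$ and $z_k=\mathbf 1\{\pi_t=k\}[\eta g(X_t)/q_k]_1+\eta\beta_k$.
3. Replace each $q_k$ by $(1-\frac1B)\,q_ke^{z_k}/\sum_lq_le^{z_l}+\frac1{KB}$.

**Proposition 2 (Tracking Error).** *Under Assumption 1, let $g\in\mathcal G$ and $\vartheta\in[\kappa,1]$ be chosen before block $i$. Running Track$(g,\vartheta)$ in that block gives*
$$\mathbb E\big[v_i(g)-\langle g,\mathcal E_i\rangle\mid\mathcal H_i\big]\le20\vartheta .$$

## 4 ALGORITHM FOR REGRET MINIMIZATION

### 4.1 STEERING TOWARDS A TARGET

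The *signed tail* of $F$ is $\bar F(x)=F((x,\infty))$ for $x\ge0$, and $\bar F(x)=-F((-\infty,x))$ for $x<0$. It satisfies
$$\langle g,F\rangle=\int g'\bar F,\qquad W(F,G)=\int|\bar F-\bar G| .$$
Put $w(x)=\min\{1,|x|^{-p}\}$, which is integrable. For $F,G\in\mathcal D$, Markov's inequality gives $|\bar F|\le w$ and $|\bar F-\bar G|\le w$.

Let $I=[-\theta_0^{-1/\epsilon},\theta_0^{-1/\epsilon}]$. For functions that vanish outside $I$, define
$$\|h\|_w^2=\int h^2w,\qquad\|h\|_\circ^2=\|h\|_\infty^2+\|h\|_w^2,\qquad\rho(Q)=\max_{\|h\|_\circ\le1}\int hQ .$$
The maximum is attained by weak* compactness, and $\|Q\|_1\le C\rho(Q)$.

**Algorithm 3: Survey, Commit and Steer (SCS)**

Start with a target $G_0\in\operatorname{argmax}_{\mathcal D}U$ and a shortfall $Q_1=0$. For each stage $j=0,\dots,J$:

1. In each survey block $i$, run Algorithm 1 and put $Q_{i+1}=Q_i$.
2. In every other block $i$:
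   - Let $u_i$ attain $\rho(Q_i)$, and put $g_i(x)=\int_0^xu_i$.
   - Let $\vartheta_i$ be $\rho(Q_i)/(20n)$ clipped to $[\theta_0,1]$.
   - Run Track$(g_i,\vartheta_i)$ and put $Q_{i+1}=Q_i+(\bar G_j-\bar{\mathcal E}_i)\mathbf 1_I$.
3. At the end of the stage, put
$$\hat D_j(G)=\sup_{g\in\mathcal G}\{\langle g,G\rangle-\hat V_j(g)\},\qquad\hat\Phi_j=U/L-2\hat D_j,$$
and let $G'$ maximize $\hat\Phi_j$ over $\mathcal D$.
4. If $\hat\Phi_j(G')>\hat\Phi_j(G_j)+\theta_j$, *switch* to $G_{j+1}=G'$. Otherwise keep $G_{j+1}=G_j$.

### 4.2 DISCUSSION & ANALYSIS

A mixture of two good targets can be bad. A switch after stage $j$ may therefore waste all earlier play, which is a fraction of order $\theta_j$ of the horizon. Step 4 makes every switch pay for this loss.

The norm $\rho$ is equivalent to the $L^1$ norm, but its square is smooth in the directions in which $Q_i$ moves. As a result, steering needs no step size tuned to $\tau$. If the tracker adapts too slowly for the true $M$, the shortfall grows, and this raises its learning rate.

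### 4.3 SCS ALGORITHM: PROPERTIES & MAIN RESULTS

**Proposition 3 (Steering).** *Under Assumption 1, for any targets $G_j\in\mathcal D$ chosen before their stages, steps 1 and 2 give*
$$\mathbb E\,W\Big(\mathcal F^\pi,\sum_{j=0}^J\lambda_jG_j\Big)\le C\Big(\kappa+\sqrt{\tau/T}+\sum_{j=0}^J\lambda_j\sqrt{\mathbb E\,D(G_j)^2}\Big).$$

**Theorem 1 (Regret of SCS).** *Under Assumptions 1 and 2,*
$$\mathcal R_{\rm SCS}(T)\le CL\Big[\Big(\frac\tau T\Big)^{1/3}+\Big(\frac{MK\Lambda}T\Big)^{\gamma}+\Big(\frac{K\Lambda}T\Big)^{\frac{\gamma}{1+3\gamma}}\Big].$$
*If $M\tau\ge T$, the third term can be omitted.*

The first term has no logarithm and does not involve $K$. Its exponent does not depend on the tails.

## 5 LOWER BOUNDS

Let $\mathcal R^*$ be the minimax regret over the environments satisfying Assumption 1 with given $M$ and $\tau$. The policy may know both. Assumption 2 holds throughout this section.

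**Theorem 2 (Cost of Commitment).** *If $U$ is not quasi-concave, there is $c_U>0$ such that*
$$\mathcal R^*\ge c_U(\tau/T)^{1/3}\qquad\text{whenever } T/M\le\tau\le c_UT .$$
*This holds with two known regimes, even if the learner observes the current regime.*

Taking $\tau=c_UT$ gives constant regret. Some restriction on the regime sequence is therefore needed for these criteria.

**Theorem 3 (Cost of Tracking).** *If $U$ is risk-averse, $M\tau\ge T$ and $MK\le T$, then $\mathcal R^*\ge\frac18(MK/T)^\gamma$.*

**Corollary 1.** *Let $U$ be a spectral criterion with bounded spectrum that is not a.e. constant, such as CVaR at a level $\alpha\in(0,1)$. There is $c_U>0$ such that, if $T/M\le\tau\le c_UT$ and $MK\le T$,*
$$c_U\Big[\Big(\frac\tau T\Big)^{1/3}+\Big(\frac{MK}T\Big)^\gamma\Big]\le\mathcal R^*\le CL\Big[\Big(\frac\tau T\Big)^{1/3}+\Big(\frac{MK\Lambda}T\Big)^\gamma\Big].$$
*SCS attains the upper bound for all such $M$ and $\tau$ simultaneously.*

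The hypothesis on $U$ in Theorem 2 is also necessary.

**Proposition 4.** *If $U$ is quasi-concave, then $\mathcal R^*\le CL\sqrt\Lambda\,\big(\sqrt{\tau/T}+\kappa+\theta_0^{3/4}\big)$.*

For fixed $K$ and $M=T/\tau=T^a$ with small $a>0$, this bound is $\widetilde O(M^{-1/2})$. The conclusion of Theorem 2 then fails.

## 6 CONCLUSION & FUTURE WORK

When regimes mix, a learner can approach the hindsight optimum of any Wasserstein-Lipschitz criterion. For CVaR, in the range of Corollary 1, the minimax regret is the sum of a commitment cost and a tracking cost.

Four limitations remain.

1. The bounds on the tracking cost differ by the factor $\Lambda^\gamma$.
2. We do not claim that Theorem 1 is optimal when $M\tau<T$.
3. The policy uses $T$, $\epsilon$ and the moment bound.
4. The guarantee is statistical. Step 3 of SCS is a non-concave maximization, and we give no bound on its running time.

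# Supplementary Materials

## 7 Proof of Main Results

Throughout, we scale $U$ so that $L=1$, except in Section 8.2. For a real random variable, $\|\cdot\|_2$ and $\|\cdot\|_4$ are its moment norms.

### 7.1 A uniform ergodic bound

**Lemma 1.** *If $t_1<\dots<t_N$ is an arithmetic progression with step $\ell$, then*
$$\Big\|\sup_{g\in\mathcal G}\Big|\frac1N\sum_{i}v(S_{t_i},g)-V(g)\Big|\Big\|_{\psi_2}\le C\sqrt{\frac1N+\frac\tau{N\ell}} .$$

*Proof.* Suppose first that $\ell\ge\tau$. For bounded $f$, Assumption 1(ii) gives
$$\Big|\mathbb E\Big[\sum_{r\ge i}(f(S_{t_r})-\Pi f)\,\Big|\,S_1,\dots,S_{t_i}\Big]\Big|\le4\|f\|_\infty .$$
So the Doob martingale of $\sum_i(f(S_{t_i})-\Pi f)$ has first term and increments bounded by $8\|f\|_\infty$. By Azuma's inequality, this sum has $\psi_2$-norm at most $C\sqrt N\|f\|_\infty$.

Apply this to $f=v(\cdot,g)-v(\cdot,h)$. Since $\int w^{-1}dF\le2$ on $\mathcal D$, we have $\|f\|_\infty\le2\|wg-wh\|_\infty$.

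For $g\in\mathcal G$ we have $|(wg)'|\le3w$. In the variable $y=\int_0^xw$, the functions $wg$ are thus 3-Lipschitz on a bounded interval and vanish at 0. Their covering numbers in the supremum norm satisfy $\log\mathcal N(\eta)\le C/\eta$.

Dudley's inequality states that a separable process with $\|Z_g-Z_h\|_{\psi_2}\le d(g,h)$ and $Z_0=0$ satisfies
$$\Big\|\sup_g|Z_g|\Big\|_{\psi_2}\le C\int_0^{\operatorname{diam}}\sqrt{\log(1+\mathcal N(\eta))}\,d\eta$$
(van der Vaart and Wellner, 1996, Corollary 2.2.5). The integral is finite here, so the supremum of the unnormalized sum has norm at most $C\sqrt N$.

For general $\ell$, split the progression into $\lceil\tau/\ell\rceil$ progressions of step at least $\tau$. The triangle and Cauchy–Schwarz inequalities give $C\sqrt{N\lceil\tau/\ell\rceil}$. Divide by $N$. □

### 7.2 Proof of Proposition 1

Fix a survey block $i$, and condition on $\mathcal H_i$ and on all regimes. Fix a sequence $a$ allowed in Algorithm 1, with $m$ pieces and $b=b(a)\ge1$. Define
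$$F_a=\frac1B\sum_tF_{a_t}^{S_t},\qquad\zeta_t=K\mathbf 1\{\pi_t=a_t\}\,\bar\delta_{[X_t]_b},\qquad Y=\Big\|\sum_t(\zeta_t-\mathbb E\zeta_t)\Big\|_1 .$$
The functions $\zeta_t$ are independent, with $\|\zeta_t\|_1\le Kb$ and $\mathbb E\|\zeta_t\|_1^2\le Kb^{1-\epsilon}$.

*Bias.* Since $\mathbb E(|X|-b)_+\le b^{-\epsilon}$ on $\mathcal D$, we have $\|B^{-1}\sum_t\mathbb E\zeta_t-\bar F_a\|_1\le b^{-\epsilon}$.

*Mean of $Y$.* Put $\omega(x)=\max\{1,|x|\}^\epsilon$. Then $\int|\bar F_a|\omega\le2$ and $\int_{-b}^b\omega^{-1}\le2b^{1-\epsilon}\Lambda$. Bounding the variance at each $x$ and applying Cauchy–Schwarz gives
$$\mathbb EY\le\int_{-b}^b\sqrt{KB|\bar F_a|}\le2\sqrt{KB\Lambda b^{1-\epsilon}}\le2Bb^{-\epsilon}.$$

*Deviation of $Y$.* We follow Yurinskii (1974). Replacing $\zeta_t$ by zero changes $Y$ by at most $\|\zeta_t\|_1$. Hence the Doob increments of $Y$ are bounded by $2Kb$ and have conditional variance at most $Kb^{1-\epsilon}$. Using $e^z\le1+z+z^2$ for $|z|\le1$, we get
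$$\mathbb E\exp\frac{Y-\mathbb EY}{2Kb}\le\exp\frac{B}{4Kb^p}=e^{\Lambda m/4}.$$
Markov's inequality gives $\mathbb P(Y>7Bb^{-\epsilon})\le e^{\Lambda m/4-5\Lambda m/2}\le e^{-2\Lambda m}$.

At most $(KB)^m\le e^{\Lambda m}$ sequences have $m$ pieces. So with probability at least $1-1/T$, simultaneously for all allowed $a$ and all $g\in\mathcal G$,
$$\Big|\frac KB\sum_t\mathbf 1\{\pi_t=a_t\}g([X_t]_{b(a)})-\langle g,F_a\rangle\Big|\le8\,b(a)^{-\epsilon}.$$

Let $c$ be the number of changes in the block. Every $a$ has $\langle g,F_a\rangle\le v_i(g)$, with equality for some $a$ with at most $1+c$ pieces. On the event above, therefore,
$$\sup_g|\hat v_i(g)-v_i(g)|\le16\big(K\Lambda(1+c)/B\big)^\gamma .$$
This also holds if $K\Lambda(1+c)>B$, because the left side never exceeds 2.

By Jensen's inequality, Assumption 1(i) and (2), the left side has conditional mean at most $C\kappa$ given $\mathcal H_i$. By Azuma's inequality, its average over the $N_j$ survey blocks has $\psi_2$-norm at most $C(\kappa+N_j^{-1/2})$.

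It remains to compare the average of the $v_i$ with $V$. For each position within a block, the survey rounds form a progression with $N_j$ terms and step $8^jB$. Moreover $N_j8^jB=n_jB\ge3\theta_jT/8$. Apply Lemma 1 and average over the positions. □

### 7.3 Proof of Proposition 2

Condition on $\mathcal H_i$ and on all regimes. In a given round, put $\mu_k=\langle g,F_k^{S_t}\rangle$. Clipping $g(X_t)$ at $q_k/\eta$ changes its mean under arm $k$ by at most $\beta_k$. Also $[y]_1^2\le|y|^p$. So, given the past,
$$\eta\mu_k\le\mathbb Ez_k\le\eta\mu_k+2\eta\beta_k,\qquad\mathbb Ez_k^2\le2\eta^pq_k^{-\epsilon}+2\eta^2 .$$
Since $\eta^\epsilon\sum_kq_k^{1-\epsilon}\le(K\eta)^\epsilon=\vartheta$ and $\eta\le\vartheta$, we obtain
$$\sum_kq_k\beta_k\le\vartheta,\qquad\sum_kq_k\mathbb Ez_k^2\le4\eta\vartheta.$$
We have $z_k\le2$, and $e^z\le1+z+2z^2$ for $z\le2$. Hence
$$\mathbb E\log\sum_kq_ke^{z_k}\le\eta\sum_kq_k\mu_k+10\eta\vartheta .\tag{3}$$

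Let $a_t$ be a best arm for $g$, held constant between the $c$ changes of the block. The update increases $\log q_k$ by at least $z_k-\log\sum_lq_le^{z_l}+\log(1-1/B)$. Also $1/(KB)\le q_k\le1$ throughout. Telescoping over each constant piece gives
$$\sum_t\Big(z_{t,a_t}-\log\sum_kq_{t,k}e^{z_{t,k}}\Big)\le(1+c)\log(KB)+2\le3(1+c)\Lambda .$$
Take expectations, use (3), and divide by $\eta B$. Averaging over the regimes with Assumption 1(i) gives
$$\mathbb E[v_i(g)-\langle g,\mathcal E_i\rangle\mid\mathcal H_i]\le10\vartheta+3\vartheta^{-1/\epsilon}\Big(\frac{2K\Lambda}B+\frac{MK\Lambda}T\Big).$$
Both $K\Lambda/B$ and $MK\Lambda/T$ are at most $\vartheta^{1/\gamma}=\vartheta^{1+1/\epsilon}$. So the right side is at most $19\vartheta$. □

### 7.4 Proof of Proposition 3

We may assume $\kappa\le1$. Write $G_{(i)}$ for the target in block $i$, and $F_{(i)}$ for the average of $F_{\pi_t}^{S_t}$ over that block. Put $\xi_i=Q_{i+1}-Q_i$ and $\|\xi\|_*^2=\int_I\xi^2/w$.

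**Size of the increments.** For $x\in I$, the difference $(\bar{\mathcal E}_i-\bar F_{(i)})(x)$ is an average of $B$ martingale differences. Its conditional variance is at most $w(x)/B$. By (2), $w\ge1/B$ on $I$, so this variance is at most $w(x)^2$. Together with $|\bar G_{(i)}-\bar F_{(i)}|\le w$, this gives
$$\mathbb E\|\xi_i\|_*^2\le4\int w\le C.\tag{4}$$

**The potential.** Put $A=20n\kappa$ and $r_i=(\rho(Q_i)-A)_+$. Let $u_i$ attain $\rho(Q_i)$, as in the algorithm, and put $h_i=r_iu_i$. Then $h_i$ maximizes
$$\varphi_i(h)=\int hQ_i-A\|h\|_\circ-\tfrac12\|h\|_\circ^2,$$
and the maximum is $r_i^2/2$. The function $\varphi_i+\frac12\|\cdot\|_w^2$ is concave, so
$$\varphi_i(h)\le\tfrac12r_i^2-\tfrac12\|h-h_i\|_w^2 .\tag{5}$$
Now $\varphi_{i+1}(h)=\varphi_i(h)+\int h\xi_i$. Maximizing over $h$ and using (5) gives
$$r_{i+1}^2\le r_i^2+2\int h_i\xi_i+\|\xi_i\|_*^2 .\tag{6}$$
Next, add (5) for $\varphi_i$ at $h_{i+1}$ to (5) for $\varphi_{i+1}$ at $h_i$. This gives $\|h_{i+1}-h_i\|_w^2\le\int(h_{i+1}-h_i)\xi_i$, and so
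$$\|h_{i+1}-h_i\|_w\le\|\xi_i\|_* .\tag{7}$$

**The drift.** In a tracking block, $\int h_i\xi_i=r_i\langle g_i,G_{(i)}-\mathcal E_i\rangle$. If $r_i>0$, then $\vartheta_i\ge\kappa$ and $20\vartheta_i\le20\kappa+r_i/n$. By (1) and Proposition 2,
$$\mathbb E\int h_i\xi_i\le\mathbb E\,r_i\Big(D(G_{(i)})+20\kappa+\frac{r_i}n\Big)+\mathbb E\,r_i\big(V(g_i)-v_i(g_i)\big).\tag{8}$$

To bound the last term, put $f_l(s)=\max_k\int h_l\bar F_k^s$. Then $f_i(s)=r_iv(s,g_i)$ and $f_1=0$. By (4) and (7),
$$\mathbb E\|f_{l+1}-f_l\|_\infty\le\mathbb E\int|h_{l+1}-h_l|\,w\le C .$$
The function $f_{l+1}-f_l$ is determined by the end of block $l$. Every round of block $i$ comes at least $(i-l-1)B$ rounds later. Given the past regimes, the learner's past carries no further information about future regimes.

Write $f_i=\sum_{l<i}(f_{l+1}-f_l)$ and apply Assumption 1(ii) to each summand. The last term of (8) is then at most
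$$C\sum_{u\ge0}2^{-\lfloor uB/\tau\rfloor}\le C(1+\tau/B).$$

Put $x_i=\mathbb Er_i^2$ and $d_i=\|D(G_{(i)})\|_2+20\kappa$. From (4), (6) and (8),
$$x_{i+1}\le(1+2/n)\,x_i+2d_i\sqrt{x_i}+C(1+\tau/B).$$
This also holds in survey blocks, where $x_{i+1}=x_i$. The number $x^*=\max_ix_i$ is finite, since $|Q_i|\le n$ on $I$. Unrolling the recursion gives
$$x^*\le e^2\Big(2\sqrt{x^*}\sum_id_i+Cn(1+\tau/B)\Big).$$
Solve for $\sqrt{x^*}$, and use (2) and $\|Q_{n+1}\|_1\le C(A+r_{n+1})$. We get
$$\frac1n\mathbb E\|Q_{n+1}\|_1\le C\Big(\kappa+\sqrt{\tau/T}+\sum_j\lambda_j\|D(G_j)\|_2\Big).$$

**Conclusion.** The distance $W(\mathcal F^\pi,\sum_j\lambda_jG_j)$ is at most $\|Q_{n+1}\|_1/n$ plus four terms:

- The leftover rounds contribute at most $2/B\le2\theta_0$.
- The survey blocks contribute at most $2\sum_jN_j/n\le4\theta_0$.
- The tails outside $I$ contribute at most $\int_{I^c}w=2\theta_0/\epsilon$.
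- The sampling noise contributes $n^{-1}\int_I|\sum_i(\bar{\mathcal E}_i-\bar F_{(i)})|$, summed over tracking blocks. Its mean is at most $n^{-1/2}\int w\le C\theta_0$.

Since $\theta_0\le\kappa$, the proposition follows. □

### 7.5 Proof of Theorem 1

Put $\delta=\max\{\kappa,(\tau/T)^{1/3}\}$. We show that the regret is at most $C\delta$, and may assume $\delta\le1$.

**The benchmark.** Every $G\in\mathcal D$ satisfies $U(G)\le U^*+D(G)$. By (1), every arm sequence satisfies
$$D(\mathcal F^a)\le\sup_g\Big\{\frac1T\sum_tv(S_t,g)-V(g)\Big\}.$$
Lemma 1 with $\ell=1$ therefore gives
$$\mathbb E\max_aU(\mathcal F^a)\le U^*+C\sqrt{\tau/T}.\tag{9}$$

**The targets.** Put $\Phi=U-2D$ and $\Delta_j=U^*-\Phi(G_j)$. Then $\max\Phi=U^*$, $|\hat\Phi_j-\Phi|\le2e_j$, and
$$\Delta_j\ge\max\{D(G_j),\,U^*-U(G_j)\}\ge0 .\tag{10}$$
After every stage, step 4 ensures $\Delta_{j+1}\le\theta_j+4e_j$. Without a switch, $\Delta_{j+1}=\Delta_j$. With a switch, $\Delta_{j+1}\le\Delta_j-\theta_j+4e_j$, and hence
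$$\Delta_{j+1}+\theta_j/2\le\Delta_j+8e_j^2/\theta_j .\tag{11}$$

Let $j^*$ be the first index with $\theta_{j^*}\ge\delta$, so that $\theta_{j^*}\le4\delta$. Define
$$\Xi=\theta_{j^*}+4e_{j^*}+8\sum_{j>j^*}e_j^2/\theta_j .$$
Summing (11) over the switches after stage $j^*$ gives two facts:

- $\Delta_j\le\Xi$ for all $j^*<j\le J+1$.
- A switch after stage $j$ implies $\theta_j\le2\Xi$. For $j\le j^*$ this is immediate from the definition of $\Xi$.

Proposition 1 gives $\|e_{j^*}\|_2\le C\delta$ and
$$\sum_{j>j^*}\frac{\|e_j\|_4^2}{\theta_j}\le C\sum_{j>j^*}\Big(\frac{\delta^2}{\theta_j}+2^{-j}\theta_0+\frac{\delta^3}{\theta_j^2}\Big)\le C\delta .$$
So $\|\Xi\|_2\le C\delta$.

**The regret.** The stages up to the last switch have total weight at most $\frac43\cdot2\Xi$. All later stages have target $G_{J+1}$. Since $\mathcal D$ has diameter at most 2, (10) gives
$$U\Big(\sum_j\lambda_jG_j\Big)\ge U(G_{J+1})-6\Xi\ge U^*-7\Xi .$$
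By (10) again,
$$\sum_j\lambda_j\|D(G_j)\|_2\le2\sum_{j\le j^*}\theta_j+\|\Xi\|_2\le C\delta .$$
Proposition 3 now yields $\mathbb EU(\mathcal F^\pi)\ge U^*-C\delta$. Together with (9) and (2), this proves the bound.

Finally, the third term of the theorem is a weighted geometric mean of $M^{-1/3}$ and $(MK\Lambda/T)^\gamma$, with weights $3\gamma/(1+3\gamma)$ and $1/(1+3\gamma)$. If $M\tau\ge T$, then $M^{-1/3}\le(\tau/T)^{1/3}$. The third term is then at most the larger of the other two. □

### 7.6 Proof of Proposition 4

Replace the choice of target in SCS as follows. Let $G_{j+1}$ maximize $U$ over $\{G\in\mathcal D:\hat D_j(G)\le\sigma_j\sqrt{2\Lambda}\}$. If this set is empty, keep the old target.

By Proposition 1, $e_j\le\sigma_j\sqrt{2\Lambda}$ with probability at least $1-T^{-2}$. On that event the set contains $\mathcal P$, so
$$U(G_{j+1})\ge U^*,\qquad D(G_{j+1})\le2\sigma_j\sqrt{2\Lambda}.$$
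Also $U(G_0)\ge U^*$. By quasi-concavity, $U(\sum_j\lambda_jG_j)\ge U^*$ with probability at least $1-1/T$.

Since $2^{J/2}=\theta_0^{-1/4}$, we have $\sum_j\theta_j\sigma_j\le C(\kappa+\theta_0^{3/4}+\sqrt{\tau/T})$. Proposition 3 and (9) finish the proof. □

## 8 Proof of Lower Bounds

### 8.1 Proof of Theorem 2

**Two tied targets.** Since $U$ is not quasi-concave, there is a segment $H_x=(1-x)H_0+xH_1$ in $\mathcal D$ on which $f(x)=U(H_x)$ has $f(x_0)<\min\{f(0),f(1)\}$ for some $x_0$. The function $f$ is 2-Lipschitz. Define
$$f_-(x)=\max_{[x,x_0]}f\quad(x\le x_0),\qquad f_+(x)=\max_{[x_0,x]}f\quad(x\ge x_0).$$
Both functions are monotone and Lipschitz.

A Lipschitz function maps the set where its derivative vanishes or does not exist to a null set. So we can choose a level $y$ strictly between $f(x_0)$ and $\min\{f(0),f(1)\}$, and points $0<l<x_0<r<1$, with
$$f_-(l)=f_+(r)=y,\qquad f_-'(l)<0<f_+'(r).$$
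Then $f\le y$ on $[l,r]$. Fix $c_0>0$ and $0<\beta\le\min\{l,\,x_0-l,\,r-x_0,\,1-r,\,(r-l)/3\}$ such that
$$\min\{f_-(l-h),\,f_+(r+h)\}\ge y+c_0h\qquad(0\le h\le\beta).$$

**Two environments.** The regime is determined by a sign $Z_t\in\{-1,1\}$. Arm 1 has law $H_{l+\beta Z_t}$, and every other arm has law $H_{r+\beta Z_t}$.

The sign is drawn in round 1, and is redrawn with probability $1/\tau$ in each later round. Under $\mathbb P_\pm$, each draw has mean $\pm\mu$, where $\mu=\frac13(\tau/T)^{1/3}$. Both environments satisfy Assumption 1, since $1/\tau\le M/T$.

Let $\bar Z$ be the average of the $Z_t$. If a fraction $\chi$ of the pulls goes to arm 1, the pooled distribution is $H_x$ with
$$x=r+\beta\bar Z-(r-l)\chi .$$
Suppose $|\bar Z-\mu|\le\mu/2$. The attainable values of $x$ form a grid of mesh at most $1/T$ in an interval containing $[x_0,r+\beta\mu/2]$. So the hindsight optimum is at least $y+c_0\beta\mu/2-2/T$.

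If also $\chi\ge\mu/2$, then $x\in[l,r]$, and the learner obtains at most $y$. Symmetrically, the learner has the same loss if $|\bar Z+\mu|\le\mu/2$ and $1-\chi\ge\mu/2$.

**The learner must commit early.** Let $E$ be the event that arm 1 receives at least half of the first $\lceil\mu T\rceil$ pulls. Then $E$ implies $\chi\ge\mu/2$, and $E^c$ implies $1-\chi\ge\mu/2$.

Reveal to the learner all redraw times and signs in these rounds. The expected number of draws is at most $1+\mu T/\tau$. Each draw has Kullback–Leibler divergence $\mu\log\frac{1+\mu}{1-\mu}\le3\mu^2$, and the rewards add none. The total divergence is at most $\frac13+\frac19<\frac12$. Pinsker's inequality gives
$$\mathbb P_+(E)+\mathbb P_-(E^c)\ge\tfrac12 .$$

The covariance of $Z_t$ and $Z_{t+u}$ is at most $(1-1/\tau)^u$, so $\operatorname{Var}\bar Z\le2\tau/T$. By Chebyshev's inequality,
$$\mathbb P_\pm(|\bar Z\mp\mu|>\mu/2)\le72(\tau/T)^{1/3},$$
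which is at most $1/8$ when $\tau/T$ is small enough.

Thus, in one of the two environments, the learner loses at least $c_0\beta\mu/2-2/T$ with probability at least $1/8$. The loss is never negative. Since $1/T\le\tau/T=27\mu^3$, the term $2/T$ is at most $c_0\beta\mu/4$ when $\tau/T$ is small enough. The regret is then at least $c_0\beta\mu/32$. □

### 8.2 Proof of Theorem 3

Put $\nu=M/T$ and $q=K\nu/4$. A good arm $k_t$ is drawn uniformly in round 1, and is redrawn uniformly with probability $\nu$ in each later round. The good arm pays 0. Every other arm pays $-q^{-1/p}$ with probability $q$, and 0 otherwise. These laws belong to $\mathcal D$, and Assumption 1 holds because $\nu\tau\ge1$.

The hindsight optimum is $U(\delta_0)=0$. Each bad arm has mean $-q^\gamma$, so risk aversion gives
$$\mathcal R_\pi(T)\ge\frac{q^\gamma}T\sum_t\mathbb P(\pi_t\ne k_t).$$

Fix $t$, and let $t'\le t$ be the time of the last draw. Condition on all redraw times and on everything before round $t'$. Let $P_k$ be the law of the observations in rounds $t',\dots,t-1$ and of $\pi_t$ when the good arm is $k$. Let $P_0$ be this law when all arms are bad.

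The two can be coupled to agree until arm $k$ pays a nonzero reward under $P_0$. Their total variation distance is thus at most $q\,E_0[T_k]$, where $T_k$ counts the pulls of arm $k$ in these rounds. Hence
$$\frac1K\sum_kP_k(\pi_t=k)\le\frac1K+\frac{q(t-t')}K .$$
Since $\mathbb E(t-t')\le1/\nu$, we get $\mathbb P(\pi_t=k_t)\le3/4$. As $\gamma\le1/2$, it follows that $\mathcal R_\pi(T)\ge q^\gamma/4\ge\frac18(MK/T)^\gamma$. □

### 8.3 Proof of Corollary 1

The identity $W(F,G)=\int_0^1|F^{-1}-G^{-1}|$ gives Assumption 2 with $L=\|\phi\|_\infty$. Chebyshev's integral inequality gives risk aversion. By Theorems 1–3, it remains to show that $U$ is not quasi-concave. This property does not depend on scaling, so we work with the original $U$.

The function $H(x)=\int_0^x\phi$ is concave and not affine, with $H(0)=0$ and $H(1)=1$. Choose $s>0$ so small that $c=H(s)\in(0,1)$ and $H$ is not affine on $[s,1]$. Then
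$$H(s/2)\ge c/2,\qquad H\big((1+s)/2\big)>(1+c)/2 .$$
The laws $F=s\delta_{-1}+(1-s)\delta_0$ and $G=\delta_{-c}$ both have value $-c$. Their average satisfies
$$U\Big(\frac{F+G}2\Big)=-(1-c)\,H\Big(\frac s2\Big)-c\,H\Big(\frac{1+s}2\Big)<-c .$$
So $U$ is not quasi-concave. □
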